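# Centrality Regressions from Sampled Networks: Full-Network Inference and Its Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many interviews does a regression on eigenvector centrality need in order to match a network census? Consider connected undirected networks with average degree $\bar d$, largest eigenvalue $\lambda\to\infty$, and a nonvanishing relative spectral gap. Outcomes and controls are recorded for everyone, and centrality is not collinear with the controls. The critical sampling fraction is $\alpha^*=\max\{\sqrt{\bar d}/\lambda,\lambda^{-2/3}\}$. With any fraction of larger order, an adaptive survey reproduces the full-network slope up to $o_p(n^{-1/2})$. Under standard conditions on errors and leverage, its robust confidence intervals are asymptotically exact at every slope. In the worst case, no design that is blind to outcomes and controls attains this accuracy with a fraction of order $\alpha^*$. When degrees are bounded and centrality is not localized, any fixed fraction still gives root-$n$ accuracy. At a sufficiently small fixed fraction, every nonadaptive design is polynomially less accurate on some such networks. No model of link formation is used.

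Keywords: Network Surveys, Adaptive Sampling, Generated Regressors, Minimax Bounds

## 1 Introduction

Centrality is often measured in order to enter a regression. Researchers relate it to votes (Cruz et al., 2017) or to a reputation for spreading news (Banerjee et al., 2019), and they report a slope with a confidence interval. Computing centrality from a sampled network biases that slope (Chandrasekhar and Lewis, 2016). I ask whether a partial survey can deliver the interval that a census would have delivered, and at what cost.

Xu (2026) studies this setting with the network held fixed. There, a random-walk survey estimates centrality consistently under conditions that require $\lambda/\bar d$ to grow faster than $\log n$, and the plug-in test of a *zero* slope is valid. At any other slope, the bound on the bias is never of smaller order than the standard error (Xu, 2026, Proposition 6). A bootstrap correction is proposed without a coverage guarantee. Confidence intervals, and the smallest budget that supports them, are left open.

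This paper has three results, all for networks with a nonvanishing relative spectral gap and a centrality that is not collinear with the controls.

First, I construct a design and an estimator whose slope is within $O_p(r_n/\sqrt n)$ of the full-network slope, where $\alpha$ is the sampling fraction and
$$r_n:=\frac{\sqrt{\bar d+1/\alpha}}{\alpha\lambda}. \tag{1}$$
The bound requires that $r_n$ be bounded and that centrality not be localized. If $r_n\to0$ and the usual conditions for robust inference hold, the confidence intervals are asymptotically those of the census, whatever the slope. At a fixed fraction, $r_n\to0$ says only that the maximum degree diverges, however slowly. The fraction may also vanish. When $\lambda$ is of the order of $\bar d$, any number of interviews of larger order than $n/\sqrt{\bar d}$ suffices.

Second, when $\lambda\to\infty$, this budget is necessary in the worst case for every estimator and every design that does not use the outcomes or controls. The part $\sqrt{\bar d}/\lambda$ of the critical fraction is necessary even for designs that do use them.

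Third, adaptivity is essential. On some networks of maximum degree five, and at a small fixed fraction, every sample drawn in advance leaves an error of at least $n^{-\varepsilon}$, while the adaptive design has error $O_p(n^{-1/2})$. The exponent $\varepsilon$ can be made arbitrarily small by lowering the fraction.

Other work on centrality regressions treats the network as random. Chandrasekhar and Lewis (2016) and Sun and Zhang (2026) impute missing links, and Thirkettle (2019) derives bounds under a formation model. Le and Li (2022) and Cai (2026) observe a noisy version of every link. For eigenvector centrality, Cai (2026) widens the interval by a bound on the bias. Here the network is fixed and most of its rows may go unobserved.

The design combines several known devices. It runs a randomly sparsified power iteration, as in Lim and Weare (2017); see also Weare and Webber (2023) and Ghosh et al. (2026). It corrects each late step by an augmented version of the Horvitz and Thompson (1952) estimator, in the manner of Robins et al. (1994). For counting links under neighborhood sampling, Klusowski and Wu (2018) obtain the same kind of variance cancellation and prove it optimal. Instrumenting one measurement by a replicate is classical (see Gillen et al., 2019). Finally, Bhattacharjee et al. (2026) approximate eigenvectors from sampled columns. Up to logarithms, their bound gives a Euclidean error of $\sqrt{\bar d/\alpha}/\lambda$, which is never $o(n^{-1/2})$. The new element is a bound of order $r_n/\sqrt n$ in each fixed direction, without logarithmic losses, together with its converse.

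Section 2 fixes the setting. Section 3 gives the design. Sections 4 and 5 treat the slope and its confidence interval. Section 6 states the lower bounds, and Section 7 concludes. All proofs are in the appendix.

## 2 Set-up

### 2.1 Data structure

A known roster $V$ lists $n$ households. They form a fixed, connected, simple, undirected network $G$ with adjacency matrix $A$ and degrees $d_i$. Write $\lambda>\lambda_2$ for the two largest eigenvalues of $A$ and $\delta:=1-\lambda_2/\lambda$ for the relative spectral gap. The centrality $v$ is the positive unit eigenvector for $\lambda$. Unmarked norms are Euclidean for vectors and spectral for matrices. I use the standard bounds
$$\max\{\bar d,\sqrt{d_{\max}}\}\le\lambda\le\min\{d_{\max},\sqrt{n\bar d},\|v\|_1^2\}. \tag{2}$$

As in Xu (2026), an interview with household $i$ reveals row $i$ of $A$, and hence column $i$, without error. Selecting a household again is free. A *design with fraction $\alpha$* interviews at most $\alpha n$ households, chosen with the help of a randomization device and the earlier answers. It is *exogenous* if it does not use the outcomes or controls. It is *frame-based* if it fixes the sample before the first interview. The fraction $\alpha\in(0,1]$ may depend on $n$.

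### 2.2 Estimand from the full network

An outcome vector $Y\in\mathbb R^n$ and a matrix of controls $Z$ are available for the whole roster. The number of controls may grow with $n$. Let $P_Z$ project onto their span and let $M_Z:=I-P_Z$. Least squares of $Y$ on $\sqrt n\,v$ and $Z$ gives the full-network slope
$$\tilde\beta:=\frac{v^\top M_ZY}{\sqrt n\;v^\top M_Zv}. \tag{3}$$

### 2.3 Challenge

The standard error of (3) is of order $n^{-1/2}$, and Euclidean bounds on the estimated centrality do not reach that scale. However, (3) depends on $v$ only through one linear form and one quadratic form. It therefore suffices to spread the estimation error evenly over all $n$ directions, so that each form picks up little of it.

Inverse probability weighting does not apply directly to the nonlinear map from $A$ to $v$. It does apply to a single multiplication by $A$, and an adaptive survey can draw a fresh sample for every multiplication. The difficulty is that the number of multiplications grows with $n$ while their samples share one budget.

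## 3 Sampled network

### 3.1 Sampling design

Put $m:=\alpha n/50$ and $T:=\lceil\log^2(3+m)\rceil$, and read $0/0$ as zero. To *thin* a vector $y$ with probabilities $p_i$, select each household $i$ independently with probability $p_i$ and interview those selected. Set $\hat y_i:=y_i/p_i$ if $i$ is selected and $\hat y_i:=0$ otherwise. The whole vector $A\hat y$ is then observed.

**Algorithm 3.1** (Tracing with shift $\ell\ge0$)**.** Start from $y=\mathbf 1$. For $t=0,\dots,T-1$, put $j_t:=\min\{t+1,T-t\}$, thin $y$ with
$$p_i=\min\Big\{1,\ \frac{m}{j_t^2}\Big(\frac{y_i}{\|y\|_1}+\frac{y_i^2}{\|y\|^2}\Big)\Big\},$$
and replace $y$ by $\ell y+A\hat y$.

**Algorithm 3.2** (Auditing)**.** Continue from the output $y$ of Algorithm 3.1. Put $U:=V$ and $J:=\lceil\log^2(3+\alpha\ell)\rceil$. For $j=J,J-1,\dots,1$, take the following steps with $k:=m/j^2$.

(i) ***Thin.*** Thin $y$ with $p_i=\min\{1,ky_i^2/\|y_U\|^2\}$ for $i\in U$ and $p_i=1$ for $i\notin U$. Here $y_U$ is the restriction of $y$ to $U$.

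(ii) ***Screen.*** Independently, select and interview each household with probability $k/n$. Let $\nu_i$ count the households selected in this step that name $i$.

(iii) ***Audit.*** Select and interview each $i$ independently with probability
$$q_i=\min\Big\{1,\frac{k(\nu_i+1)}{\sum_l(\nu_l+1)}\Big\}.$$
Let $W$ be the diagonal matrix with $W_i=1/q_i$ if $i$ is selected and $W_i=0$ otherwise. Remove the selected households from $U$.

(iv) ***Update.*** Replace $y$ by $\ell y+A\hat y+W(Ay-A\hat y)$.

Step (iv) is feasible because the audit of $i$ reveals $(Ay)_i$. Households outside $U$ have already been interviewed, so they cost nothing in step (i).

**Algorithm 3.3** (Survey and estimator)**.**

(i) ***Pilot.*** Run Algorithm 3.1 with shift zero and set $\ell:=(\mathbf 1^\top y/n)^{1/T}$.

(ii) ***Replicate.*** With this shift, run Algorithms 3.1 and 3.2 three times independently. Call the outputs $z_1,z_2,z_3$.

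(iii) ***Normalize.*** Report
$$\hat v^{(1)}:=z_1\sqrt{\frac{z_2^\top z_3}{(z_1^\top z_2)(z_1^\top z_3)}},\qquad \hat v^{(2)}:=z_2\sqrt{\frac{z_1^\top z_3}{(z_1^\top z_2)(z_2^\top z_3)}}.$$

If the survey would exceed $\alpha n$ interviews, it stops and reports zero. Any undefined statistic is also set to zero. The design is exogenous, and its only inputs are the roster and $\alpha$.

### 3.2 Overview of analysis

Tracing is power iteration with $A+\ell I$ and mean-zero noise. The shift damps the negative eigenvalues. The first waves are large so that the survey finds the central households, and the last waves are large because their noise has little time to decay. The middle waves can be small. The term $y_i^2/\|y\|^2$ limits the noise in each direction, the term $y_i/\|y\|_1$ limits its total size, and together they keep the iteration stable.

Tracing leaves an error of order $m^{-1/2}$ in each direction, which is still too large. An audited wave has error $(I-W)A(\hat y-y)$, a product of two independent sampling errors. Its coordinates are uncorrelated. The screen makes the audit probabilities increase with degree, which gives all coordinates a common variance bound. Auditing thus damps the tracing error and replaces it by an error of order $r_n/\sqrt n$.

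### 3.3 Main result

Limits are taken along a sequence of networks with $n\to\infty$.

**Assumption 1** (Network sequence and budget)**.**

(i) *Spectral gap.* $\delta\ge\delta_0$ for a constant $\delta_0\in(0,1]$.

(ii) *Budget.* $r_n=O(1)$.

(iii) *No localization.* $\|v\|_1\to\infty$.

Recall that $\alpha^*=\max\{\sqrt{\bar d}/\lambda,\lambda^{-2/3}\}$, which is at most $\lambda^{-1/2}$ by (2). Since
$$r_n^2=\Big(\frac{\sqrt{\bar d}/\lambda}{\alpha}\Big)^2+\Big(\frac{\lambda^{-2/3}}{\alpha}\Big)^3,$$
part (ii) says that $\alpha^*=O(\alpha)$. It holds at every fixed fraction. Likewise, $r_n\to0$ exactly when $\alpha/\alpha^*\to\infty$. Part (iii) holds if $\max_iv_i\to0$. By (2) it also holds if $\lambda\to\infty$, and hence whenever $r_n\to0$.

**Theorem 1** (Linear and quadratic forms)**.** *Under Assumption 1, Algorithm 3.3 finishes within its budget with probability tending to one. For any deterministic vectors $x$ and matrices $R$ with $\|x\|\le1$ and $\|R\|\le1$,*
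$$x^\top\hat v^{(1)}=x^\top v+O_p(r_n/\sqrt n),\qquad \hat v^{(1)\top}R\,\hat v^{(2)}=v^\top Rv+O_p(r_n/\sqrt n).$$

Unlike Theorem 1 of Xu (2026), this result needs no degree heterogeneity, no degree balance, and no mixing condition on the random walk. On the other hand, Xu (2026) lets $\delta$ vanish slowly, which I do not.

## 4 Regression model

Regress $Y$ on $\sqrt n\,\hat v^{(2)}$ and $Z$, with $\hat v^{(1)}$ as the instrument. Writing $\hat w:=M_Z\hat v^{(1)}$, the slope is
$$\hat\beta:=\frac{\hat w^\top Y}{\sqrt n\;\hat w^\top\hat v^{(2)}}.$$

**Assumption 2** (Regression data)**.** The controls are deterministic and $v^\top M_Zv\ge\mu_0$ for a constant $\mu_0>0$. The outcome is independent of the survey's randomization and satisfies $\|M_ZY\|^2=O_p(n)$.

**Theorem 2** (Full-network equivalence)**.** *Under Assumptions 1 and 2,*
$$\sqrt n\,(\hat\beta-\tilde\beta)=O_p(r_n).$$

The theorem assumes no model for $Y$. One survey serves any fixed collection of regressions that satisfy Assumption 2. At a fixed fraction it gives root-$n$ accuracy even when all degrees are bounded.

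## 5 Inference

**Assumption 3** (Errors and leverage)**.** $Y=\beta\sqrt n\,v+Z\theta+\epsilon$ with $\beta$ fixed. The errors are independent, with mean zero, variances $\sigma_i^2$ bounded away from zero, and uniformly bounded fourth moments. The maximum leverage $h_n$ of the matrix $[v\ Z]$ tends to zero.

These are the usual conditions for robust inference in the full-network regression. Let $\tilde\omega$ be the heteroskedasticity-robust standard error of $\tilde\beta$. Its instrumental-variables counterpart is given by
$$\hat\omega^2:=\frac{\sum_i\hat w_i^2\hat\epsilon_i^2}{n\,(\hat w^\top\hat v^{(2)})^2},\qquad \hat\epsilon:=M_Z\big(Y-\hat\beta\sqrt n\,\hat v^{(2)}\big).$$

**Theorem 3** (Inference at every slope)**.** *Let Assumptions 1 to 3 hold and let $\alpha/\alpha^*\to\infty$. For every $\beta\in\mathbb R$,*
$$\frac{\hat\omega}{\tilde\omega}\xrightarrow{p}1,\qquad \frac{\hat\beta-\beta}{\hat\omega}-\frac{\tilde\beta-\beta}{\tilde\omega}\xrightarrow{p}0,\qquad \frac{\hat\beta-\beta}{\hat\omega}\xrightarrow{d}N(0,1).$$

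To first order, the interval $\hat\beta\pm1.96\,\hat\omega$ has the center, the length, and the coverage of the census interval.

## 6 Cost of the survey

### 6.1 Necessity of the budget

**Theorem 4** (Lower bound)**.** *There are absolute constants $c_0>0$ and $N_0$ with the following property. Let $N\ge N_0$ be even, let $a\ge2b$ be positive integers, and put $n=N(2a+b)$ and $Z=\mathbf 1$. There is a family $\mathcal F$ of connected networks on $n$ households, each with*
$$4b\le\bar d\le7b,\qquad 4\sqrt{ab}\le\lambda\le5\sqrt{ab},\qquad \delta\ge\tfrac1{31},\qquad v^\top M_Zv\ge\tfrac1{16},$$
*such that the following holds whenever $200/\sqrt{ab}\le\alpha\le1/40$. For every exogenous design with fraction $\alpha$ and every estimator $\check\beta$, some $G\in\mathcal F$ and some deterministic $Y$ with $\|Y\|^2\le4n$ give*
$$\mathbb P\big(\sqrt n\,|\check\beta-\tilde\beta|\ge c_0r_n\big)\ge\tfrac15.$$
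*If $\alpha b\ge200$, this also holds for designs that use $Y$.*

Taking $b\asymp\bar d$, $a\asymp\lambda^2/\bar d$, and $N\asymp n\bar d/\lambda^2$ realizes, up to constant factors, every triple $(n,\bar d,\lambda)$ that (2) allows. A lower bound at one fraction also applies to all smaller fractions. Hence, when $\lambda\to\infty$, Theorems 2 and 4 give a sharp worst-case threshold for exogenous designs:

- Accuracy $o_p(n^{-1/2})$ is attainable if and only if $\alpha/\alpha^*\to\infty$.
- Accuracy $O_p(n^{-1/2})$ is attainable if and only if $\alpha/\alpha^*$ stays away from zero.

**Remark 1** (Correctly specified outcomes)**.** When $\alpha b\ge200$, the same bound holds for estimating $\beta$ in a correctly specified model with Gaussian errors, provided the number of controls may grow. The appendix gives the reduction.

### 6.2 Necessity of adaptivity

**Theorem 5** (Frame-based designs)**.** *For every $\varepsilon>0$ there are a fixed $\alpha>0$, arbitrarily large $n$, outcomes $Y\in\{-1,0,1\}^n$, and families of networks of maximum degree five that satisfy Assumptions 1 and 2 with $Z=\mathbf 1$, such that the following holds. For every frame-based design with fraction $\alpha$ and every estimator $\check\beta$, some network in the family gives*
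$$\mathbb P\big(|\check\beta-\tilde\beta|\ge n^{-\varepsilon}\big)\ge\tfrac13.$$

On the same networks and at the same budget, Theorem 2 gives an error of $O_p(n^{-1/2})$. No correction applied after simple random sampling can close this gap.

## 7 Conclusion

On networks with a spectral gap and a diverging maximum degree, a vanishing share of the households can support census-quality inference on a centrality regression. In the worst case, the order of that share is determined by the average degree and the largest eigenvalue.

The results are asymptotic. I have not optimized the constants or run simulations, and I make no claim about villages of a few hundred households. The design also needs $O(\log^2n)$ rounds of fieldwork. When $r_n$ is bounded but does not vanish, I obtain the rate of $\hat\beta$ but not its limit distribution. That distribution, directed networks, and vanishing spectral gaps remain open.

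## A Proofs

### A.1 Tracing and auditing

Assumption 1 holds throughout this subsection. Statements are for large $n$, and $C$ denotes constants that depend only on $\delta_0$ and $\sup_nr_n$. Put
$$\rho:=1-\delta_0/3,\qquad c:=\|v\|_1/\sqrt n,\qquad Q:=I-vv^\top,\qquad \bar A:=A/\lambda.$$
By (1) and (2), $\alpha\lambda\ge1/C$ and $\alpha\ge\lambda^{-2/3}/C\ge\|v\|_1^{-4/3}/C$. Therefore
$$\frac{n}{\lambda m}\le C,\qquad m\ge mc^2\ge\|v\|_1^{2/3}/C\to\infty. \tag{4}$$

Fix $\ell\in\{0\}\cup[\lambda/2,2\lambda]$. All bounds are uniform in $\ell$. The matrix $B:=(A+\ell I)/(\lambda+\ell)$ is symmetric and entrywise nonnegative, and $Bv=v$. Its other eigenvalues lie in $[-1,\rho]$. If $\ell>0$, they lie in $[-1/3,\rho]$, so that $\|BQ\|\le\rho$.

The selection probabilities do not depend on the scale of $y$. I may therefore start from $y_0=\mathbf 1/\sqrt n$ and divide by $\lambda+\ell$ after each wave. Every wave then has the form $y_{t+1}=By_t+\eta_t$, where $\eta_t$ has mean zero given the past. Hence
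$$y_t=B^{t-u}y_u+\sum_{u\le i<t}B^{t-1-i}\eta_i, \tag{5}$$
and all cross moments between the terms vanish. Write $\Sigma_t:=\mathbb E\,\eta_t\eta_t^\top$ and $\xi_t:=\hat y_t-y_t$. Given the past, the coordinates of $\xi_t$ are independent, with mean zero and variance $y_{t,i}^2(1/p_i-1)$.

**Lemma 1** (Tracing)**.** *(a) $\mathbb E(v^\top y_T-c)^2=o(c^2)$. (b) If $\ell>0$, then $\mathbb E\|y_T\|^2\le Cc^2$ and $\|\mathbb E\,Qy_Ty_T^\top Q\|\le Cc^2/m$.*

*Proof.* Put $s_t:=\mathbb E\|y_t\|^2$, $\phi_t:=\|\mathbb E\,y_ty_t^\top\|$, and $\Lambda_t:=\sum_{u<t}\|\Sigma_u\|$. In tracing, $y_t\ge0$ and $\eta_t=A\xi_t/(\lambda+\ell)$. The conditional variance of $\xi_{t,i}$ is at most $(j_t^2/m)\min\{\|y_t\|^2,\ y_{t,i}\|y_t\|_1\}$. These two bounds, together with $\|\mathbf 1\|\|A\mathbf 1\|\le n\lambda$ and (4), give
$$\|\Sigma_t\|\le\frac{j_t^2s_t}{m},\qquad \operatorname{tr}\Sigma_t\le\frac{j_t^2\,\mathbb E[(\mathbf 1^\top y_t)(\mathbf 1^\top Ay_t)]}{m\lambda^2}\le Cj_t^2\phi_t. \tag{6}$$

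For every $y\ge0$ and every integer $k\ge0$,
$$\|B^ky\|^2\le2(v^\top y)^2+2\rho^k\|y\|^2. \tag{7}$$
This is trivial for $k=0$. For $k\ge1$, nonnegativity gives $\|B^ky\|^2\le y^\top(B^{2k}+B^{2k-1})y$. The function $x^{2k-1}(1+x)$ is nonpositive on $[-1,0]$, is at most $2\rho^k$ on $[0,\rho]$, and equals $2$ at $x=1$. This proves (7).

By (5), $v^\top y_t$ has mean $c$ and variance at most $\Lambda_t$. I show by induction that $\Lambda_t\le c^2$ for all $t\le T$. This holds at $t=0$. Suppose it holds at some $t<T$, and let $u\le t$. By (5) and (7),
$$\phi_u\le\|B^uy_0\|^2+\Lambda_u\le3c^2+2\rho^u.$$
Then (6) gives
$$\operatorname{tr}\Sigma_u\le Cj_u^2(c^2+\rho^u). \tag{8}$$
Since $j_u\le u+1$ and $c\le1$, a first bound is $s_u\le1+\sum_{i<u}\operatorname{tr}\Sigma_i\le C(u+1)^3$. Now start (5) at $h:=\lfloor u/2\rfloor$ and apply (7) to $y_h\ge0$:
$$s_u\le4c^2+2\rho^hs_h+\sum_{h\le i<u}\operatorname{tr}\Sigma_i\le C(u+1)^3(c^2+\rho^h).$$
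Substituting into (6),
$$\Lambda_{t+1}\le\frac Cm\sum_{u\le t}(u+1)^5\big(c^2+\rho^{\lfloor u/2\rfloor}\big)\le Cc^2\Big(\frac{T^6}{m}+\frac1{mc^2}\Big).$$
The constant does not depend on $t$, and the last factor tends to zero by (4). This closes the induction and gives $\Lambda_T=o(c^2)$, which proves (a).

For (b), use $\|BQ\|\le\rho$ in (5). For $u<t\le T$ we have $j_u\le T-u\le(T-t+1)(t-u)$. Thus (8) yields
$$s_t\le2c^2+\rho^{2t}+\sum_{u<t}\rho^{2(t-1-u)}\operatorname{tr}\Sigma_u\le C(T-t+1)^2(c^2+\rho^t).$$
By (5) and (6) again,
$$\|\mathbb E\,Qy_Ty_T^\top Q\|\le\rho^{2T}+\sum_{t<T}\rho^{2(T-1-t)}\frac{(T-t)^2s_t}{m}\le\rho^{2T}+\frac{C(c^2+\rho^T)}{m}.$$
Both claims follow because $\rho^T\le1/m\le c^2$ for large $n$. □

**Lemma 2** (Pilot)**.** *The shift chosen in Algorithm 3.3 satisfies $\ell/\lambda\xrightarrow{p}1$.*

*Proof.* In the rescaled pilot run, $\ell/\lambda=(y_0^\top y_T)^{1/T}$. The nonnegative variable $y_0^\top y_T$ has mean at most one, so it is at most $m$ with probability tending to one.

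The eigenvector equation gives $\max_iv_i\le\|v\|_1/\lambda$. Since $y_T\ge0$, it follows that $y_0^\top y_T\ge(\lambda/n)\,v^\top y_T/c$. By Lemma 1(a) and (4), this is at least $1/(Cm)$ with probability tending to one. Finally, $(Cm)^{1/T}\to1$. □

**Lemma 3** (Audit weights)**.** *In a wave of Algorithm 3.2, $W$ is independent of the past and of step (i). Its diagonal entries are uncorrelated, have mean one, and satisfy*
$$d_i\,\mathbb E(W_i-1)^2\le\frac nk\Big(\bar d+\frac nk\Big).$$

*Proof.* Steps (ii) and (iii) use no earlier information. Given the screen, the $W_i$ are independent with mean one and variance
$$\frac1{q_i}-1\le\frac1k\cdot\sum_l(\nu_l+1)\cdot\frac1{\nu_i+1}.$$
The sum increases in the independent screening indicators, and the last factor decreases in them. By the inequality of Harris (1960), the mean of such a product is at most the product of the means. The sum has mean $k\bar d+n$. Since $\nu_i$ is binomial with parameters $d_i$ and $k/n$, we have $\mathbb E(\nu_i+1)^{-1}\le n/(k(d_i+1))$. □

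**Lemma 4** (Auditing)**.** *Let $\ell\in[\lambda/2,2\lambda]$. Divide the rescaled output of Algorithm 3.2 by $c$ and write it as $\tau v+f$ with $f\perp v$. Then*
$$\mathbb E(\tau-1)^2\to0,\qquad \|\mathbb E\,ff^\top\|\le Cr_n^2/n.$$

*Proof.* Put $\kappa:=50\alpha r_n^2$. Then
$$\kappa m=\frac{n(\bar d+1/\alpha)}{\lambda^2}\ge\operatorname{tr}\bar A^2,\qquad \frac\kappa m=\frac{2500\,r_n^2}{n},\qquad \frac{50}{(\alpha\lambda)^2}\le\kappa\le\frac C{\alpha\lambda}.$$
Since $\alpha\lambda\ge1/C$, the definition of $J$ gives
$$\rho^{2J}\le C\kappa,\qquad J^7\kappa\le C. \tag{9}$$

Restart the clock, so that $y_0$ is the output of tracing and wave $t$ has $j=J-t$. Let $U_t$ be the set $U$ before wave $t$, and put $H_t^2:=\mathbb E\|(y_t)_{U_t}\|^2$. Lemma 1(b) gives $H_0\le Cc$. Step (i) gives $\mathbb E\,\xi_{t,i}^2\le j^2H_t^2/m$ for every $i$. Step (iv) gives
$$\eta_t=(I-W_t)A\xi_t/(\lambda+\ell).$$
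By Lemma 3, $\Sigma_t$ is diagonal and $d_i\,\mathbb E(W_{t,i}-1)^2\le50j^4\kappa\lambda^2$. Also $\mathbb E(A\xi_t)_i^2\le d_ij^2H_t^2/m$. Hence
$$\|\Sigma_t\|\le50j^6\kappa H_t^2/m. \tag{10}$$
Using $\operatorname{tr}\bar A^2\le\kappa m$, we obtain
$$\mathbb E\|\bar A\xi_t\|^2\le J^2\kappa H_t^2,\qquad \mathbb E\|\bar A\eta_t\|^2\le50J^6\kappa^2H_t^2.$$
By (9), both are at most $CH_t^2/J^2$.

Next I bound $H_t$. With $\pi:=\ell/(\lambda+\ell)$, we have $B=\pi I+(1-\pi)\bar A$. The binomial theorem gives $B^i=\pi^iI+R_i\bar A$ for matrices with $\|R_i\|\le1$. For $u<t$, the weights $W_u$ vanish on $U_t$, so $\|(\eta_u)_{U_t}\|\le\|\bar A\xi_u\|$. Thus (5) implies
$$\|(y_t)_{U_t}\|\le\|y_0\|+\sum_{u<t}\big(\|\bar A\xi_u\|+\|\bar A\eta_u\|\big).$$
Minkowski's inequality gives $H_t\le H_0+(C/J)\sum_{u<t}H_u$. By induction, $H_t\le(1+C/J)^tH_0\le Cc$ for all $t\le J$.

Combining (5), (9), (10), and Lemma 1,
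$$\|\mathbb E\,Qy_Jy_J^\top Q\|\le\frac{Cc^2}{m}\Big(\rho^{2J}+\kappa\sum_{j\ge1}j^6\rho^{2(j-1)}\Big)\le\frac{Cc^2\kappa}{m},$$
and $\mathbb E(v^\top y_J-c)^2\le o(c^2)+Cc^2J^7\kappa/m=o(c^2)$. □

*Proof of Theorem 1.* Consider the survey without its stopping rule. Count all selections except the free ones outside $U$. In a tracing wave the selection probabilities sum to at most $2m/j_t^2$, and in an audited wave to at most $3m/j^2$. There are four tracing runs and three audit runs, so the total is at most $25m\sum_jj^{-2}<42m$. The count minus the sum of its conditional probabilities is a martingale with variance at most $42m$. By Chebyshev's inequality, the count exceeds $50m=\alpha n$ with probability $O(1/m)$. The stopping rule can therefore be ignored.

By Lemma 2, I may condition on a shift $\ell\in[\lambda/2,2\lambda]$. The three runs are then independent. Up to a common factor, which cancels in the normalization, $z_k=\tau_kv+f_k$ as in Lemma 4. For $k\ne l$,
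$$\mathbb E(x^\top f_k)^2\le\frac{Cr_n^2}{n},\qquad \mathbb E(f_k^\top Rf_l)^2\le\frac{Cr_n^2}{n}\,\mathbb E\|f_l\|^2\le\frac{Cr_n^4}{n}. \tag{11}$$
Since $\tau_k\xrightarrow{p}1$ and $r_n=O(1)$,
$$z_k^\top z_l=\tau_k\tau_l+f_k^\top f_l=\tau_k\tau_l\big(1+O_p(r_n/\sqrt n)\big).$$
The normalization therefore gives
$$\hat v^{(k)}=(1+\zeta_k)(v+f_k/\tau_k),\qquad \zeta_k=O_p(r_n/\sqrt n),\qquad k=1,2. \tag{12}$$
Expanding both forms and applying (11), also with $Rv$ and $R^\top v$ in place of $x$, completes the proof. □

### A.2 Regression and inference

*Proof of Theorem 2.* Take $x=M_ZY/\sqrt n$ and $R=M_Z$. The vector $x$ is independent of the survey and has norm $O_p(1)$, so (11) applies conditionally on it, up to the factor $\|x\|^2$. By (12),
$$\hat\beta=\frac{x^\top v+O_p(r_n/\sqrt n)}{v^\top M_Zv+O_p(r_n/\sqrt n)}.$$
The claim follows from $v^\top M_Zv\ge\mu_0$. □

*Proof of Theorem 3.* Write $w:=M_Zv$ and $s^2:=\sum_iw_i^2\sigma_i^2$, and let $\circ$ denote the entrywise product. The quantity $s$ is bounded above and away from zero, and $\max_iw_i^2\le h_n$. Lyapunov's theorem gives $w^\top\epsilon/s\xrightarrow{d}N(0,1)$. Chebyshev's inequality gives $\|w\circ\epsilon\|=s+o_p(1)$.

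If $\Pi$ projects onto the span of $Z$ or of $[v\ Z]$, then $\mathbb E(\Pi\epsilon)_i^2\le C\Pi_{ii}\le Ch_n$. Hence replacing $\epsilon$ by the full-network residual changes $\|w\circ\epsilon\|$ by $o_p(1)$, and
$$\sqrt n(\tilde\beta-\beta)=\frac{w^\top\epsilon}{\|w\|^2},\qquad \sqrt n\,\tilde\omega=\frac{s+o_p(1)}{\|w\|^2}.$$
Since $r_n\to0$, Theorems 1 and 2 give $\hat w^\top\hat v^{(2)}=\|w\|^2+o_p(1)$ and $\sqrt n(\hat\beta-\tilde\beta)=o_p(1)$. It remains to show that $\|\hat w\circ\hat\epsilon\|=s+o_p(1)$.

Condition on $\ell$ as before. By (12) and $\hat\beta-\beta=O_p(n^{-1/2})$,
$$\hat\epsilon-\epsilon=-P_Z\epsilon+O_p(1)\,w+O_p(1)\sqrt n\,M_Zf_2,$$
with scalar $O_p(1)$ coefficients. Each of the vectors $P_Z\epsilon$, $w$, and $\sqrt nM_Zf_2$ is independent of $f_1$. Each of their coordinates has second moment at most $C(h_n+r_n^2)$. Moreover, $\hat w=(1+\zeta_1)(w+M_Zf_1/\tau_1)$ with $\|w\|\le1$ and $\mathbb E\|f_1\|^2\le Cr_n^2$. Hence $\|\hat w\circ(\hat\epsilon-\epsilon)\|=o_p(1)$. Likewise $\mathbb E\|(M_Zf_1)\circ\epsilon\|^2\le Cr_n^2$, so $\|\hat w\circ\epsilon\|=\|w\circ\epsilon\|+o_p(1)$. □

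### A.3 Lower bounds

By Friedman (2008), for every large even $N$ there is a simple 3-regular graph $F$ on $N$ vertices whose eigenvalues, other than the simple eigenvalue $3$, lie in $[-2.9,2.9]$. Both constructions use $F$. Write $v(D):=\sum_{i\in D}v_i$.

*Proof of Theorem 4.*

**The family.** At each vertex of $F$ place $b$ households of type 0, $a$ of type 1, and $a$ of type 2. Let $P_0,P_1,P_2$ be the three types. Link each household of type 0 to all households of types 1 and 2 at the adjacent vertices. The resulting network $G^\circ$ is connected, and its nonzero eigenvalues are $\pm\sqrt{2ab}$ times those of $F$. Thus $\lambda^\circ=3\sqrt{2ab}\ge6b$. Its centrality $v^\circ$ equals $(2Nb)^{-1/2}$ on $P_0$ and $p:=(4Na)^{-1/2}$ elsewhere. Note that $2Na\le n\le2.5Na$.

Let $\mathcal F$ consist of the networks obtained by adding at most $Nab/1000$ links inside $P_1$, with adjacency matrix $E$ satisfying $\|E\|\le\lambda^\circ/6000$. Counting links gives the bounds on $\bar d$. Weyl's inequality gives the bounds on $\lambda$ and shows that $\lambda^\circ-\lambda_2\ge\lambda^\circ/31$. Since $\lambda\ge\lambda^\circ$, we have $\delta\ge1/31$. Expand $Ev^\circ=(A-\lambda^\circ I)v^\circ$ in an eigenbasis of $A$, as in Xu (2026, Lemma 5). This gives
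$$\|v-v^\circ\|\le\frac{\sqrt2\,\|Ev^\circ\|}{\lambda^\circ-\lambda_2}\le\frac{44\|Ev^\circ\|}{\lambda^\circ}\le0.008. \tag{13}$$

Let $x_1$ and $x_2$ be the unit vectors in the directions of $\mathbf 1_{P_0}/b-\mathbf 1_{P_2}/a$ and $\mathbf 1_{P_1}-\mathbf 1_{P_2}$. Both are orthogonal to $\mathbf 1$. With $\gamma:=\sqrt{2a/b}\ge2$,
$$x_1^\top v^\circ=\Big(1-\frac1\gamma\Big)\sqrt{\frac{a}{2(a+b)}}\ge0.288,\qquad x_2^\top v^\circ=0.$$
Hence $x_1^\top v\ge0.28$ and $|x_2^\top v|\le0.008$. In particular, $v^\top M_Zv\ge1/16$.

Put $g:=\lfloor1/(20\alpha)\rfloor\ge2$. Below, $\asymp$ hides absolute constants.

**Case 1: $\alpha b\ge200$.** Here $r_n\asymp g/\sqrt a$. I show that accurate slopes determine $\lambda$, and then that $\lambda$ cannot be determined so accurately.

*Reduction to $\lambda$.* Let $u_0,u_1,u_2$ be the averages of $v$ over the three types. Summing the eigenvector equation over $P_2$ and over $P_0$ gives $\lambda u_2=3bu_0$ and $\lambda u_0=3a(u_1+u_2)$. With $z:=\lambda/\lambda^\circ\ge1$, it follows that $u_0/u_2=\gamma z$ and $u_1/u_2=2z^2-1$. Therefore
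$$\frac{x_2^\top v}{x_1^\top v}=\psi(z):=\sqrt{\gamma^2+2}\;\frac{z^2-1}{\gamma z-1},\qquad \psi'(z)\ge\frac{z^2-z+1}{z^2}\ge\frac34.$$
The outcomes $\sqrt n\,x_1$ and $\sqrt n\,(x_1+x_2)$ have full-network slopes $\tilde\beta_1\ge1/4$ and $\tilde\beta_2=(1+\psi(z))\tilde\beta_1$, where $|\psi(z)|\le0.03$. Run the given procedure once for each outcome, with at most $2\alpha n$ interviews in total. If both errors are at most $e\le1/8$, the ratio of the estimates is within $17e$ of $1+\psi(z)$. Then $\lambda$ lies in an interval $\mathcal I$, determined by the two estimates, of length at most $46e\lambda^\circ$.

*A random network.* Put $L:=\lfloor b/(1000g)\rfloor\ge4$. At each vertex of $F$, form $\lfloor a/(gL)\rfloor$ disjoint clusters of type-1 households. Each cluster consists of $L$ groups of $g$ households. The total number $\Gamma$ of groups is at least $Na/(2g)$ and at least $NL$. For each pair of groups in a cluster, toss a fair coin, and on heads add all $g^2$ links between them. The added degrees are at most $b/1000$, so every realization lies in $\mathcal F$.

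Condition on the randomization and on all answers in both runs. At most $2\alpha n\le Na/(4g)\le\Gamma/2$ groups contain an interviewed household. Call a pair *hidden* if neither of its groups does. The coins of the hidden pairs affected no answer, so they remain independent and fair. By convexity, their number $K$ satisfies
$$K\ge\frac\Gamma L\cdot\frac{L(L-2)}8\ge\frac{\Gamma L}{16}\ge N.$$

*Anticoncentration.* Form a second network, with largest eigenvalue $\lambda^+$, by switching each hidden tail to heads independently with probability $1/(10\sqrt K)$. The chi-square divergence of the new law of the coins from the old one is $(1+1/(100K))^K-1\le\exp(0.01)-1$. Their total variation distance is thus below $0.06$.

Call a group $D$ *good* if $v(D)\ge gp/2$, where $v$ is the centrality before switching. Any other group contributes at least $gp^2/4$ to $\|v-v^\circ\|^2$. By (13), at most $0.0021\,\Gamma$ groups are not good, and they belong to at most $K/8$ pairs.

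If $N_0$ is large, Chebyshev's inequality shows that the following holds with probability at least $0.95$. At least $3K/8$ hidden coins show tails, so at least $K/4$ of these join two good groups, and at least $\sqrt K/80$ of the latter are switched. Each such switch raises $v^\top Av$ by at least $g^2p^2/2$. By the Rayleigh quotient, on this event,
$$\lambda^+-\lambda\ge\Delta:=\frac{g^2p^2}{160}\sqrt{\frac{\Gamma L}{16}}\asymp g\sqrt{\frac b{Na}}.$$

Take $e:=\Delta/(50\lambda^\circ)$. Then $e\le1/8$ and $e\asymp g/(a\sqrt N)\asymp r_n/\sqrt n$. The interval $\mathcal I$ is shorter than $\Delta$, so
$$2\,\mathbb P(\lambda\in\mathcal I)-0.06\le\mathbb P(\lambda\in\mathcal I)+\mathbb P(\lambda^+\in\mathcal I)\le1.05.$$
Thus $\mathbb P(\lambda\in\mathcal I)\le0.6$, conditionally and hence unconditionally. For one of the two outcomes, the error exceeds $e$ with probability at least $1/5$. The same then holds for some realization of the network.

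**Case 2: $\alpha b<200$.** Here $r_n\asymp g^{3/2}/\lambda^\circ$, and $\alpha\sqrt{ab}\ge200$ gives $g\le\lambda^\circ/6000$. Pair each type-1 household with its own type-2 twin at the same vertex. Draw a uniform subset $D\subset P_1$ of size $g$, let $D'$ be the set of twins, and put $Y:=\sqrt{n/g}\,(\mathbf 1_D-\mathbf 1_{D'})$. Let $G_D\in\mathcal F$ add a clique on $D$.

On $G^\circ$ the slope is zero. On $G_D$ we have $\|Ev^\circ\|\le g^{3/2}p$, so (13) and the Cauchy–Schwarz inequality give $v(D)\ge gp/2$. Subtracting the eigenvector equations of the twins gives $\lambda(v(D)-v(D'))=(g-1)v(D)$. The slope on $G_D$ is therefore at least
$$\frac{(g-1)\sqrt g\,p}{2\lambda}\asymp\frac{r_n}{\sqrt n}.$$

An exogenous design run on $G^\circ$ is independent of $D$. It meets $D$ with probability at most $\alpha ng/(Na)\le1/8$. Otherwise it receives the same answers on $G_D$ and returns the same estimate, which misses one of the two slopes by at least half their difference. Hence some $D$ and one of the two networks give an error of order at least $r_n/\sqrt n$ with probability at least $7/16$. □

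*Proof of Remark 1.* In Case 1, partition the roster into cells: the groups, and the remaining households of each type at each vertex. Let $\mathcal S$ be the space of vectors that are constant on cells. It contains $\mathbf 1$, $x_1$, $x_2$ and, by symmetry, $v$. For $x\in\{x_1,x_1+x_2\}$, let the controls span $\mathcal S\cap x^\perp$. Then $M_Zv=x\,(x^\top v)/\|x\|^2$.

With standard normal errors, $Y=\sqrt n\,x+\epsilon$ has the same law on every network. It satisfies the regression model with $\beta=\|x\|^2/(x^\top v)$. The two slopes are bounded above and away from zero, and their ratio is a known multiple of $1+\psi(z)$. The argument of Case 1 applies with a different absolute constant. □

*Proof of Theorem 5.* Choose $\alpha<1/8$ with $2\log25/\log(1/(8\alpha))\le\varepsilon/2$. Put $h:=\lceil2\log N/\log(1/(8\alpha))\rceil$ and $k:=2h+1$. Call the vertices of $F$ *roots*, and attach to each root two paths, with $k$ and $k+1$ households. Then $n=N(2k+2)$, the maximum degree is five, and $3\le\lambda\le5$.

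*Assumptions.* Let $A_*$ be the adjacency matrix of the path formed by one root and its two arms, and let $e_*$ be the basis vector of the root. The spectrum of $A$ is the union of the spectra of $A_*+\mu e_*e_*^\top$ over the eigenvalues $\mu$ of $F$. Let $\varphi(\mu)$ be the largest eigenvalue of this matrix. The function $\varphi$ is convex and nondecreasing, with $\varphi(0)\le2$ and $\varphi(\mu)\ge\mu$. By interlacing, the second eigenvalue at $\mu=3$ is at most $2$. Hence
$$\lambda-\lambda_2\ge\varphi(3)-\varphi(2.9)\ge0.1\cdot\frac{0.9}{2.9},$$
and $\delta\ge1/200$.

All roots have the same centrality $v_*$. Define $\chi_0=1$, $\chi_1=\lambda$, and $\chi_{j+1}=\lambda\chi_j-\chi_{j-1}$, so that $2\le\chi_{j+1}/\chi_j\le5$. Along an arm, the centrality at distance $j$ from the endpoint is proportional to $\chi_j$. Thus $n^{-1/2}\le v_*\le N^{-1/2}$ and $N/\sqrt n\le\|v\|_1\le3\sqrt N$. It follows that $\|v\|_1\to\infty$ and $v^\top M_Zv=1-\|v\|_1^2/n\to1$. Assumptions 1 and 2 hold.

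*Two hypotheses.* At each root give one endpoint the outcome $1$ and the other $-1$. All other outcomes are zero. The endpoint centralities are $v_*/\chi_k$ and $v_*/\chi_{k+1}$, which differ by at least $5^{-k}v_*/2$. If every short arm ends at outcome $1$, then for large $N$,
$$\tilde\beta\ge\frac{5^{-k}N}{2n}\ge n^{-\varepsilon}.$$
If every short arm ends at outcome $-1$, then $\tilde\beta\le-n^{-\varepsilon}$.

At each root, arrange the last $k$ positions of the two arms in $k$ levels of two positions. Keep the attachments of the first level and the outcomes of the last level fixed. Join consecutive levels by two links, parallel or crossed according to one bit. The parity of the $k-1$ bits determines where the short arm ends. Under each hypothesis, draw the bits uniformly subject to the required parity, independently across roots. Assign the $n-2N\ge n/2$ households with zero outcome uniformly to the positions other than the endpoints. Reveal this assignment once the sample has been chosen.

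*Indistinguishability.* A bit affects the answers only if one of the four households in its two levels is sampled. The bits between levels $2j-1$ and $2j$, for $j\le h$, involve disjoint sets of positions with zero outcome. At a given root, all $h$ of them are seen with probability at most $4^h(2\alpha)^h\le N^{-2}$. With probability at least $1-1/N$, every root therefore has an unseen bit. On that event the seen bits are independent and fair under both hypotheses.

The two laws of the data are thus within $1/N$ in total variation. Under one hypothesis, and hence for some network, $\check\beta$ fails to have the sign of $\tilde\beta$ with probability at least $(1-1/N)/2\ge1/3$. □
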